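# The Limits of Greedy Recourse for Online MST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy algorithms for the online MST problem in which a few tree edges may be swapped after each node arrival. A rule going back to Imase and Waxman first attaches the new node to its nearest predecessor. It then makes the most profitable swap among those that insert an edge at the new node and remove an edge at least twice as long. Megow, Skutella, Verschae, and Wiese proved that this rule is constant-competitive if a structural conjecture holds.

We show that the rule is not constant-competitive: its competitive ratio over $n$ arrivals is $\Theta(\log\log\log n)$. The lower bound holds in the Euclidean plane, and the upper bound holds in every metric.

We also consider the rule that makes the most profitable swap without any restriction. In general metrics its ratio lies between $\Omega(\log\log\log n)$ and $O(\log\log n)$, even with any constant number of successive swaps per arrival.

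## 1 Introduction

In the *online MST problem with recourse*, the points of a metric space are presented one at a time. An algorithm has to keep a cheap spanning tree of the points seen so far, and may insert only a limited number of edges per arrival, called its *budget*. Budget 1 just suffices to attach the new node. Budget 2 allows one additional *swap*, which replaces a tree edge by another edge.

The obvious way to spend this swap is to save as much as possible. Megow, Skutella, Verschae, and Wiese [7, Sect. 4.1] describe two versions of this idea. The first, which we call Best-Swap, considers all swaps. The second, which they attribute to Imase and Waxman [4] and which we call Local-Greedy, considers only swaps whose new edge meets the new node and costs at most half as much as the removed edge. They prove that Local-Greedy is constant-competitive under a conjecture on how the optimal cost evolves [7, Conjecture 4 and Theorem 5].

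It is natural to try to make this theorem unconditional. We show that this is impossible, and we determine the guarantee that holds instead.

**Related Work.** With budget 1, the optimal competitive ratio over $n$ arrivals is $\Theta(\log n)$ [4]; see [1] for the Euclidean case. Megow et al. [7] achieve ratio $1+\varepsilon$ with a constant amortized budget. Gu, Gupta, and Kumar [3] achieve a constant ratio with budget 2 by a primal-dual algorithm. They ask whether a greedy rule with $O(1)$ swaps per arrival can do the same.

Recently, Maharjan, Bhattarai, Sharma, and Kulkarni [6] obtained a ratio below $7.035$ with one swap per arrival. Their primal rule searches the whole tree for a longest edge that can be shortened by a fixed factor, so it differs from both rules above. They also prove unbounded ratios for several swap rules in models with deletions or degree bounds. In one case they starve short edges by supplying swaps on long ones. Our examples rely on starvation too, but have to produce it with arrivals alone and without degree bounds.

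For Local-Greedy and Best-Swap, we know of no earlier superconstant lower bound and of no unconditional upper bound below $O(\log n)$.

**Our Contribution.** In Sect. 3 we construct point sequences in the Euclidean plane on which Local-Greedy has ratio $\Omega(\log\log\log n)$. Thus not only the conjecture in [7] fails, but also the conclusion drawn from it. A single long edge can distract the algorithm $m$ times while a tiny cluster of $m$ nodes is connected badly. This cuts the long edge into pieces, and nearly all of their length can be used again.

In Sect. 4 we prove a matching upper bound for all metrics. The main step shows that, on average, only $O((\log\log n)^2)$ distractions are available in one place.

In Sect. 5 we show that Best-Swap has ratio $\Omega(\log\log\log n)$ in general metrics, even with $(\log\log n)^{1/3}$ swaps per arrival. Since this rule can return to old mistakes, a different construction is needed. Our upper bound for it is $O(\log\log n)$, and we leave this gap open.

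## 2 Problem Definitions

Nodes $v_0,\dots,v_n$ of a metric space with distances $c$ arrive in this order. We write $V$ for the set of all nodes and $\mathrm{OPT}$ for the cost of its MST. Let $T_0=\emptyset$. In iteration $t\ge1$, both algorithms first add a shortest edge $g_t$ from $v_t$ to an earlier node, the *parent* of $v_t$. We call $g_t$ the *greedy edge* and put $T'_t:=T_{t-1}\cup\{g_t\}$.

A *swap* $(f,h)$ inserts a non-tree edge $f$ and removes a tree edge $h$ from the resulting cycle. Its *gain* is $c(h)-c(f)$. In iteration $t$, it is *admissible* if $f$ is incident to $v_t$ and $c(f)\le c(h)/2$. The tree $T_t$ is obtained from $T'_t$ as follows.

**Algorithm Local-Greedy.** If an admissible swap exists, perform one of maximum gain.

**Algorithm Best-Swap($b$).** Repeat $b$ times: if a swap of positive gain exists, perform one of maximum gain.

Our results hold for every fixed way of breaking ties. The competitive ratio for $n$ is the supremum of the final cost divided by $\mathrm{OPT}$, over all inputs with at most $n$ iterations. Logarithms are binary.

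We use two standard facts. Every subset of $V$ has a tour of cost at most $2\,\mathrm{OPT}$, and $\sum_t c(g_t)=O(\mathrm{OPT}\log n)$ [1, 4]. Since $c(T_n)\geq 0$, the second fact gives

$$\text{total gain of all swaps}=O(\mathrm{OPT}\log n). \tag{1}$$

## 3 A Lower Bound in the Euclidean Plane

We repeatedly use the following *chord property*. If the edge directions of a polygonal path pairwise differ by less than $90^\circ$, then extending a subpath strictly increases the distance between its ends.

**The Gadget.** Fix a power of two $m\ge2$ and let $\ell:=40\cdot2^m$. Given a segment $pq$, choose coordinates and a unit of length such that $q=(0,-20)$ and $p=(0,\ell-20)$.

The *bar* is the segment $[0,1]\times\{0\}$. Let $y_0,\dots,y_m$ be its points whose first coordinates are multiples of $1/m$, in the usual bisection order $0,1,\frac12,\frac14,\frac34,\dots$ We call $y_0$ the *anchor* and put $y_{m+1}:=y_0$.

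Let $z_j:=\ell/2^j$, so that $z_{m+1}=20$. Put $a_0:=p$. For $1\le j\le m+1$, let $a_j:=y_j+(0,z_j)$ and let $a'_j$ be the midpoint of $a_{j-1}a_j$. The gadget consists of $3m+3$ new nodes, arriving in the order

$$y_0;\quad a'_1,a_1,y_1;\quad\dots;\quad a'_m,a_m,y_m;\quad a'_{m+1},a_{m+1}.$$

**Lemma 1.** *Suppose that the gadget arrives when the tree is the single edge $pq$. Then Local-Greedy ends with the path $q,y_0,a_{m+1},a'_{m+1},a_m,\dots,a'_1,p$ and the greedy edges of $y_1,\dots,y_m$. These greedy edges lie in the bar and have total cost $1+\frac12\log m$. The path has length at most $\ell+1$, its edges deviate by less than $3^\circ$ from the direction of $qp$, and both of its edges at $y_0$ have length $20$.*

*Proof.* The segment $a_{j-1}a_j$ has horizontal extent at most $1$ and vertical extent between $\max\{20,z_j/2\}$ and $z_j$. So it deviates from the vertical by at most $\arctan(1/20)<3^\circ$, and its length exceeds its vertical extent by at most $1/z_j$. As $\sum_j1/z_j<1$, the stated path has the claimed properties.

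The node $y_0$ is attached to $q$. No swap is admissible, because $c(y_0p)>\ell/2$. We claim that, just before $a'_j$ arrives, the tree consists of

- the *upper part*, which is the path $a_0,a'_1,\dots,a_{j-1}$;
- the *lower part*, formed by $q,y_0,\dots,y_{j-1}$ with the greedy edges of the $y_i$, all of length at most $20$;
- a *bridge* of length $2z_j$ from $a_{j-1}$ to the lower part.

For $j=1$ this holds with bridge $pq$.

The nodes $a'_j$ and $a_j$ extend the upper path by steps of length at most $(z_j+1)/2<z_j$. Both are at distance at least $z_j$ from the lower part. By the chord property, each is attached to its predecessor on the path, and no swap within the upper part is admissible. An edge $f$ from either node to the lower part closes a cycle whose longest tree edge is the bridge. Hence it gives an admissible swap if and only if $c(f)\le z_j$, which means $f=a_jy_j$. For $j\le m$, the node $y_j$ has not arrived yet and no swap is made. For $j=m+1$, the bridge is replaced by $a_{m+1}y_0$.

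Now let $y_j$ arrive, where $j\le m$. It is attached within the bar. Replacing the bridge by $y_ja_j$ is admissible and gains $z_j\ge40$. A swap within the lower part gains at most $20$. Any other edge $f$ from $y_j$ to the upper part is longer than $z_j$. Each tree edge on its cycle either has length at most $2z_j$, or is a nearly vertical edge lying between the heights of the two ends of $f$. In both cases it is shorter than $2c(f)$. Thus $y_ja_j$ becomes the next bridge, which proves the claim.

Finally, the greedy edge of $y_1$ costs $1$, and each of the $\log m$ bisection passes adds $1/2$. □

**Reusing the Pieces.** We call a tree *regular* if it has the following form. It contains a path from $(0,0)$ to $(0,1)$, the *spine*, whose edges deviate by at most $33^\circ$ from the upward direction. All other edges belong to bars, each of which hangs at its anchor on the spine. If a bar has length $\beta$, then both spine edges at its anchor have length $20\beta$.

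A spine edge is *live* if it is not incident to an anchor and deviates by at most $30^\circ$ from the vertical.

**Lemma 2.** *Let $pq$ be a live edge of a regular tree, with $p$ above $q$. If the gadget for $pq$ arrives, then Local-Greedy acts exactly as in Lemma 1, and the resulting tree is regular.*

*Proof.* Let $w\ne p$ be an old node on $p$'s side of the edge $pq$. Put $o:=w$ if $w$ is on the spine, and let $o$ be the anchor of its bar otherwise. Then $o\ne p$. By the chord property, all spine edges between $p$ and $o$ have length at most $c(po)$. In particular, a bar at $o$ has length at most $c(po)/20$. It follows that $w-p$ deviates from the upward direction by at most $33^\circ+\arcsin(1/20)<36^\circ$. It also follows that every edge on the tree path from $p$ to $w$ has length at most $c(po)<2c(pw)$.

In gadget coordinates, a new node $v$ has first coordinate in $[0,1]$ and lies at least $20$ below $p$ and at least $20$ above $q$. So $v-p$ deviates by less than $33^\circ$ from the downward direction. The angle $vpw$ is therefore obtuse, and

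$$c(vw)>\max\{c(vp),c(pw)\}.$$

Hence $w$ is not the parent of $v$, and no swap $(vw,h)$ with $h$ between $p$ and $w$ is admissible. If $(vw,h)$ is admissible with $h$ between $v$ and $p$, then $h\neq vp$, and $(vp,h)$ is admissible with a larger gain. So the algorithm never inserts $vw$.

The same argument applies on $q$'s side, and both assertions follow from Lemma 1. □

**Theorem 1.** *The competitive ratio of Local-Greedy is $\Omega(\log\log\log n)$, even in the Euclidean plane.*

*Proof.* Start with the nodes $(0,0)$ and $(0,1)$. In each *round*, present one gadget after another, one for each edge that is live at the start of the round. Let $B$ be the total length of all bars so far, and stop after the first round that ends with $B\ge1/100$.

By Lemmas 1 and 2, the spine has length between $1$ and $1+B$. The vertical extents of its edges sum to $1$. So the edges that deviate by more than $30^\circ$ have total length at most $B/(1-\cos30^\circ)\le 8B$. The spine edges at anchors have total length at most $40B$. Every round therefore starts with live edges of total length at least $1-48B>1/2$, and it increases $B$ by at least $1/(80\cdot2^m)$.

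Thus there are at most $2^m$ rounds. Each multiplies the number of tree edges by at most $3m+4$, so there are at most $(3m+4)^{2^m}$ iterations. At the end,

$$\mathrm{OPT}\le1+2B\le102B,$$

while the tree costs at least $\frac B2\log m$. For a given large $n$ we can choose $m=\Theta(\log\log n)$. □

## 4 A Matching Upper Bound

We now allow an arbitrary metric, and assume that $n\ge16$ and $\mathrm{OPT}>0$. A *level* is a number $x=2^i\le\mathrm{OPT}$ with $i\in\mathbb Z$, and sums over $x$ range over all levels. The *$x$-components* of a tree are the components that remain after deleting all edges longer than $x$. Both algorithms always remove a longest edge of the cycle that they close. Hence *$x$-components never split*.

Fix a tour of $V$ of cost at most $2\,\mathrm{OPT}$. Replace each of its edges by a segment of the same length to obtain a closed curve $\Gamma$. Extend $c$ to $\Gamma$ by shortest paths, which may use these segments and all edges on $V$. Distances in $V$ do not change. A point of a segment at distance $s$ from its nearer end has distance exactly $s$ from $V$.

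### 4.1 From Cost to Distractions

Call $H:V\to\mathbb R_{\ge0}$ *valid* if the following holds for every level $x$. Whenever $v$ has an earlier node within distance $x/2$ that lies in another $x$-component of $T_n$, we have $H(v)>x/2$. One should think of $H(v)$ as the size of the swap that distracted the algorithm when $v$ arrived. Define

$$\sigma(v):=\min_{w\in V}\max\{c(vw),H(w)\}.$$

This function is 1-Lipschitz and satisfies $\sigma\le H$. It is large only where all nearby nodes were distracted. Our first lemma refines the familiar moat-packing argument.

**Lemma 3.** *For either algorithm and every valid $H$, we have $c(T_n)=O(\mathrm{OPT}\log D)$, where $D:=2+\sum_v\sigma(v)/\mathrm{OPT}$.*

*Proof.* Let $Q_x$ be the set of nodes that have no earlier node within distance $x/2$ in another $x$-component of $T_n$. Nodes of $Q_x$ in different components are more than $x/2$ apart. The first node of each component belongs to $Q_x$, since it is $v_0$ or its greedy edge is longer than $x$. Put

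$$A_x:=\{p\in\Gamma: x/8<c(p,Q_x)<x/4\},$$

and let $|A_x|$ be its arc length.

Suppose that $T_n$ has $k_x\ge2$ components at level $x$. For each component $C$, the points of $\Gamma$ whose distance from $Q_x\cap C$ lies in $(x/8,x/4)$ have arc length at least $x/8$. These sets are disjoint subsets of $A_x$. An edge costs at most the sum of the levels below its length, so

$$c(T_n)\le\sum_x x\,(k_x-1)\le8\sum_x|A_x|.$$

Let $p\in A_x$ be at distance $s>0$ from the nearer end $v$ of its segment. Then $x>4s$. If $x\ge16s$, all nodes $w$ within $x/16$ of $v$ lie outside $Q_x$ and have $H(w)>x/2$, which gives $\sigma(v)\ge x/16$. In any case,

$$4s<x\le16\max\{s,\sigma(v)\}.$$

So $p$ lies in at most $3+\log D+\log^+\frac{\sigma(v)}{Ds}$ of the sets $A_x$, where $\log^+:=\max\{\log,0\}$. We integrate over the two half-segments at each node and use $\int_0^\infty\log^+(a/s)\,ds=a/\ln2$. This yields

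$$\sum_x|A_x|\le2(3+\log D)\,\mathrm{OPT}+\frac{2\sum_v\sigma(v)}{D\ln2}=O(\mathrm{OPT}\log D).\qquad\square$$

For the rest of this section we consider Local-Greedy. Put $H(v_t):=c(h_t)$ if it performs the swap $(f_t,h_t)$ in iteration $t$, and $H(v_t):=0$ otherwise. Each $H(v_t)$ is at most twice the gain, so (1) gives

$$\sum_vH(v)=O(\mathrm{OPT}\log n). \tag{2}$$

Call $v_t$ *$x$-busy* if some earlier node within distance $x/2$ lies in another $x$-component of $T'_t$. In that case $c(g_t)\le x/2$, and some admissible swap gains more than $x/2$, so $H(v_t)>x/2$. Since components never split, $H$ is valid.

### 4.2 Counting Distractions

Let $P_x:=\{v:x<H(v)\le2x\}$. Let $N_x\subseteq V$ be a maximal set of nodes with pairwise distances above $x/4$. Then $|N_x|\le\min\{n+1,\,8\,\mathrm{OPT}/x\}$, and therefore

$$\sum_x x|N_x|=O(\mathrm{OPT}\log n). \tag{3}$$

We charge the swaps of level $x$ to nearby nodes of $N_x$ and to a small fraction of the busy nodes. The *depth* of a node is the number of parent steps from it to $v_0$.

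**Lemma 4.** *Let $J\ge2$ be an integer, and let $B_{x,i}$ be the set of $x$-busy nodes whose depth is $i$ modulo $J$. For all $x$ and $i$, there is an injection $\varphi$ from $P_x$ into the disjoint union of $N_x$ and $B_{x,i}$ with $c(v,\varphi(v))\le Jx$.*

*Proof.* From a node $u$, follow parents to the first node $r$ that lies in $B_{x,i}$ or is not $x$-busy. This takes at most $J-1$ steps, each of length at most $x/2$. In the first case, give $u$ the label $r\in B_{x,i}$. In the second case, label $u$ with a node of $N_x$ within $x/4$ of $r$.

Two nodes with the same label lie in the same $x$-component as soon as both are attached. Indeed, their walks end either at the same node, or at two nodes within distance $x/2$, the later of which is not $x$-busy.

For each $v_t\in P_x$, join the labels of the two ends of $f_t$ by an edge. Recall that $c(f_t)\le x<c(h_t)$. Suppose that this multigraph has a cycle, possibly a loop, and let $t$ be the last iteration contributing to it. Going around the rest of the cycle shows that the ends of $f_t$ lie in one $x$-component of $T'_t$. But their tree path contains $h_t$, a contradiction.

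So the multigraph is a forest. Root its trees and map each edge to its lower end. This label is within $x+(J-1)x/2+x/4\le Jx$ of $v_t$. □

Next we show that the sets $N_x$ have linear growth after a few nodes are discarded. This is an elementary relative of the flatness estimates for curves due to Jones [5] and, in metric spaces, to David and Schul [2].

**Lemma 5.** *For every $K\ge2$ there are sets $E_x\subseteq N_x$ with $\sum_x x|E_x|=O(\mathrm{OPT}\log K)$ such that, for $1\le R\le K$, every subset of $N_x\setminus E_x$ of diameter at most $Rx$ has fewer than $64R$ nodes.*

*Proof.* As long as the remaining nodes of $N_x$ contain a set $S$ that violates the condition for some $R$, move $S$ to $E_x$.

Let $F(\delta)$ be the infimum of the sum of diameters over all finite covers of $\Gamma$ by sets of diameter at most $\delta$. Then $F$ is non-increasing and $0\le F\le2\,\mathrm{OPT}$.

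Take a cover with $\delta=x/32$. For $u\in E_x$, consider the sets that meet the closed ball of radius $x/16$ around $u$. Since $c(u,\cdot)$ takes all values in $[0,x/16]$ on $\Gamma$, their diameters sum to at least $x/16$. They lie within $3x/32$ of $u$, and no set is counted for two different nodes $u$.

For each removed set $S$, replace the sets counted for its nodes by their union. This union has diameter at most $2Rx\le|S|x/32$, so we save at least $|S|x/32$. Hence

$$x|E_x|/32\le F(x/32)-F(2Kx).$$

Summed over $x$, the right-hand side telescopes to $O(\mathrm{OPT}\log K)$. □

**Lemma 6.** $\sum_v\sigma(v)=O(\mathrm{OPT}\,(\log\log n)^2)$.

*Proof.* We may assume that $\sigma$ is not identically zero. Scan the nodes with $\sigma>0$ in order of non-increasing $\sigma$. Select $v$ unless $c(vz)\le\sigma(z)/2$ for some selected $z$, and let $Z$ be the selected set. Each $z\in Z$ is farther than $\sigma(z)/2$ from all others, so a tour through $Z$ shows that

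$$\sum_{z\in Z}\sigma(z)\le4\,\mathrm{OPT}. \tag{4}$$

For $|Z|=1$, this follows from $\sigma\le H\le\mathrm{OPT}$. Since $\sigma$ is 1-Lipschitz, every $v$ with $\sigma(v)>0$ has some $z\in Z$ with $c(vz)\le\sigma(v)\le\sigma(z)$.

Let $\Lambda$ be the power of two in $[\log n,2\log n)$, and let $J:=8(\log\Lambda+8)$. Define

$$\omega(v,x):=\max_{z\in Z}\frac{\min\{\sigma(z),x\}}{\bigl(1+c(vz)/(Jx)\bigr)^2}.$$

These weights have three properties.

1. $\omega(v,x)\le x$ and $\omega(v,x)\le\omega(v,2x)\le8\,\omega(v,x)$.
2. If $c(uv)\le Jx$, then $\omega(v,x)\le4\,\omega(u,x)$.
3. If $v\in P_x$, then $\sigma(v)\le2x$, and hence $\sigma(v)\le8\,\omega(v,x)$.

Put

$$\Sigma_P:=\sum_x\sum_{v\in P_x}\omega(v,x),\qquad\Sigma_N:=\sum_x\sum_{u\in N_x}\omega(u,x).$$

By Property 3, it suffices to bound $\Sigma_P$.

*Reduction to $\Sigma_N$.* At each level, apply Lemma 4 with the residue $i$ for which $B_{x,i}$ has least weight. Property 2 gives

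$$\Sigma_P\le4\Sigma_N+\frac4J\sum_x\ \sum_{v\ x\text{-busy}}\omega(v,x).$$

An $x$-busy node lies in $P_y$ for some level $y$ with $x\le2y$. Splitting the levels at $y/\Lambda$ and using Property 1, we get

$$\sum_{x\le2y}\omega(v,x)\le2y/\Lambda+(\log\Lambda+8)\,\omega(v,y).$$

By (2) and the choice of $J$, it follows that $\Sigma_P\le4\Sigma_N+\Sigma_P/2+O(\mathrm{OPT})$. Thus $\Sigma_P\le8\Sigma_N+O(\mathrm{OPT})$.

*Bounding $\Sigma_N$.* Apply Lemma 5 with $K:=2J\Lambda$. The terms with $u\in E_x$ sum to $O(\mathrm{OPT}\log K)$. By (3), the terms with $\omega(u,x)\le x/\Lambda$ sum to $O(\mathrm{OPT})$.

Assign every other term to a node $z$ that attains the maximum in its definition. Then $x<\Lambda\sigma(z)$ and $c(uz)\le\Lambda Jx$. For $0\le i\le\log\Lambda$, at most $128\cdot2^iJ$ nodes of $N_x\setminus E_x$ lie within distance $2^iJx$ of $z$. As the weights decay quadratically, the terms of level $x$ assigned to $z$ sum to $O(J\min\{\sigma(z),x\})$. Over all levels $x<\Lambda\sigma(z)$, they sum to $O(J\sigma(z)\log\Lambda)$.

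By (4), $\Sigma_N=O(\mathrm{OPT}\cdot J\log\Lambda)=O(\mathrm{OPT}\,(\log\log n)^2)$. □

Lemmas 3 and 6, together with Theorem 1, give our main result.

**Theorem 2.** *The competitive ratio of Local-Greedy is $\Theta(\log\log\log n)$, both in general metrics and in the Euclidean plane.*

## 5 The Unrestricted Greedy Algorithm

Best-Swap would repair the bars of Sect. 3 whenever it is not distracted. We therefore need arrivals that each keep it occupied for many iterations. We construct a metric with integer distances whose MST cost is linear in the number of nodes, and in which maintaining an exact MST takes a superlinear number of swaps.

### 5.1 Patterns

An edge of a finite metric is *forced* if it is not a longest edge of any cycle. A forced edge belongs to every MST, and the unique shortest edge across a cut is forced.

A *pattern of degree $L$* consists of a finite metric with positive integer distances, an arrival order, and disjoint blocks of consecutive nodes, called *twigs*. The first node, the *root*, lies in no twig. Every twig $y_1,\dots,y_k$ must satisfy two conditions.

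- **(P1)** $c(y_iy_j)=|i-j|$, and $c(y_iu)\ge i$ for every node $u$ outside the twig.
- **(P2)** In the metric on the nodes up to and including $y_i$, at least $L$ forced edges are incident to $y_i$.

For a pattern $X$, let $W(X)$ be the number of twig nodes and $M(X)$ the MST cost. Both the diameter and the number of non-root nodes are at most $M(X)$.

A *bouquet* is obtained from several copies of a pattern by identifying their roots. Distances between copies are measured through the root, and the copies arrive one after another. This gives a pattern of the same degree, in which $W$ and $M$ add up. To check (P2), note that an edge between two copies can be replaced by two shorter edges through the root. After these replacements, a simple path with both ends in one copy cannot leave it.

The next lemma raises the degree at no extra cost, by using up one forced edge. In return it provides shorter forced edges. We call an edge *free* if it is forced in the whole pattern and neither end lies in a twig.

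**Lemma 7.** *Let $U$ be a pattern of degree $L+1$ with a free edge $uv$ of length $\ell$. Let $X$ be a pattern of degree $L$ and diameter at most $\delta$, with $\ell-W(X)>\delta$. Then there is a pattern $U'$ of degree $L+1$ such that:*

1. *its twigs are those of $U$ and $X$, and $M(U')\le M(U)+M(X)$;*
2. *all free edges of $U$ other than $uv$ remain free;*
3. *for each twig of $X$, there is a new free edge whose length is the size of that twig.*

*Proof.* *Adding a stem.* Let the twigs of $X$ have sizes $k_1,\dots,k_r$ in order of arrival. By (P1), all sizes are at most $\delta$. For $1\le j\le r+1$, put $z_j:=\ell-k_1-\dots-k_{j-1}$. Let $d_j(w):=i$ if $w$ is the $i$-th node of one of the twigs $j,\dots,r$, and let $d_j(w):=0$ for all other $w\in X$. Extend $X$ to a space $Y$ by adding nodes $a_1,\dots,a_{r+1}$ with

$$c(a_ia_j):=|z_i-z_j|,\qquad c(a_jw):=z_j-d_j(w)\quad(w\in X).$$

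Note that $c(a_jw)\ge z_{r+1}>\delta$.

By (P1), each $d_j$ is 1-Lipschitz. This gives the triangle inequality for triples with one new node. For $i<j$ we have $0\le d_i(w)-d_j(w)\le z_i-z_j$. Hence

$$0\le c(a_iw)-c(a_jw)\le c(a_ia_j)\le z_i-\delta\le c(a_iw),$$

which covers triples with two new nodes. So $Y$ is a metric.

Let $a_1$ arrive right after the root $o$ of $X$, and let $a_{j+1}$ arrive right after twig $j$. Since the new nodes are farther than $\delta$ from $X$, (P1) holds and the old forced edges remain forced. When the $i$-th node $y$ of twig $j$ arrives, the new nodes present are $a_1,\dots,a_j$. Their distance to every present node of $X$ outside twig $j$ is at least $z_j$. So $a_jy$, of length $z_j-i$, is the unique shortest edge leaving $\{a_1,\dots,a_j\}$. Thus $y$ has $L+1$ forced edges, all shorter than $\ell$.

In the whole space $Y$, the same cut shows that $a_ja_{j+1}$, of length $k_j<\ell$, is forced. Moreover, $c(oa_1)=\ell$, and the path $a_1,\dots,a_{r+1},o$ shows that $M(Y)\le M(X)+\ell$.

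*Gluing.* Form $U'$ by identifying $o$ and $a_1$ with $u$ and $v$. Distances between $U$ and $Y$ are given by the shorter of the routes through $u$ and through $v$. Distances within $U$ and within $Y$ are preserved. The remaining nodes of $Y$ arrive after all of $U$.

Condition (P1) persists because $u$ and $v$ lie in no twig. Replacing $uv$ in an MST of $U$ by an MST of $Y$ gives the bound on $M(U')$. It remains to show that the forced edges we need stay forced.

Suppose that the ends of an edge $e$ are joined by another path whose edges have length at most $c(e)$. Replace each edge between $U\setminus Y$ and $Y\setminus U$ by two strictly shorter edges through $u$ or $v$, and extract a simple path. This path still avoids $e$.

- Let $e$ be forced in a prefix of $Y$, with $c(e)<\ell$, and consider the union of $U$ with this prefix. The path must leave the prefix. It therefore contains a $u$–$v$ path in $U$ with all edges shorter than $\ell$. This is impossible, since $uv$ is forced in $U$.
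- Let $e\ne uv$ be forced in $U$. The path must leave $U$, and we may replace its part through $Y\setminus U$ by $uv$. With $e$, this gives a cycle in $U$ on which $e$ or $uv$ is a longest edge. This is impossible too. □

**Lemma 8.** *For every $L\ge2$ there is a pattern of degree $L$ with $1\le W\le2^{2^{O(L\log L)}}$ and $M\le2W$.*

*Proof.* Put $\rho:=4L$, $S_0:=1$, and $S_{d+1}:=(3\rho S_d)^{\rho+1}$. For $0\le d\le L$ and every integer $k\ge1$, we construct a pattern $X(d,k)$ of degree $d$. It has at least one twig, all its twigs have size at least $k$, and

$$M\le(1+4d/\rho)\,W,\qquad M\le kS_d.$$

For $d=0$, take the points $0,1,\dots,k$ on a line, with root $0$ and a single twig.

To construct $X(d+1,k)$, put $\ell_i:=k(3\rho S_d)^i$. Start with two nodes at distance $\ell_\rho$, and make their edge *active*. Then perform rounds $i=\rho-1,\dots,0$. At the start of round $i$, all active edges will be free and of length at least $\ell_{i+1}$.

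Consider an active edge of length $\ell$, and put $\mu:=\ell_iS_d\le\ell/(3\rho)$. A copy of $X(d,\ell_i)$ has at most $\mu$ twig nodes, and a bouquet of such copies has diameter at most $2\mu$. Take the largest bouquet $X$ with $\ell-W(X)>2\mu$. Then

$$W(X)\ge\ell-3\mu\ge(1-1/\rho)\,\ell.$$

Apply Lemma 7 to this edge and $X$, and do the same for all other active edges in turn. The new free edges have length at least $\ell_i$, and they are the active edges of the next round.

The number of twig nodes created in a round equals the total length of the next active edges. It therefore lies between $(1-1/\rho)^\rho\ell_\rho\ge\ell_\rho/4$ and $\ell_\rho$. So the final pattern has $\rho\ell_\rho/4\le W\le\rho\ell_\rho$, and

$$M\le\ell_\rho+(1+4d/\rho)W\le\bigl(1+4(d+1)/\rho\bigr)W\le2\rho\ell_\rho\le kS_{d+1}.$$

This completes the induction. Since $\log S_L\le(\rho+2)^L\log(3\rho)$, the pattern $X(L,1)$ proves the lemma. □

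### 5.2 The Competitive Ratio

**Theorem 3.** *In general metrics, the competitive ratio of Best-Swap($b$) is $O(\log\log n)$ for every $b\ge1$, and it is $\Omega(\log\log\log n)$ whenever $1\le b\le(\log\log n)^{1/3}$.*

*Proof.* For the upper bound, let $H(v_t)$ be the gain of the first swap in iteration $t$, or $0$ if there is none. If an earlier node within $x/2$ of $v_t$ lies in another $x$-component of $T_n$, then it does so in $T'_t$ as well, and some swap gains more than $x/2$. So $H$ is valid. The bound follows from Lemma 3, (1), and $\sigma\le H$.

For the lower bound, let $j\ge1$ and $L:=2^{j+1}b^2+b+1$, and take the pattern of Lemma 8. Attach a segment $[0,W]$ by identifying $0$ with the root $o$, and measure distances between the two parts through $o$. The *segment nodes* are the $2bW$ positive multiples of $1/(2b)$ in increasing order, followed by $j$ passes that each bisect all gaps. There are $2^{j+1}bW$ of them. Their greedy edges have length at most $1/(2b)$ and total cost $W+jW/2$.

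The root arrives first. Whenever the algorithm's tree on the present pattern nodes is an MST of them, we present the next pattern node. Otherwise we present the next segment node. We stop after the last segment node.

The tree is always the union of a tree on the pattern and a tree on the segment, joined at $o$. Greedy edges clearly preserve this. A swap $(uw,h)$ with $u,w\neq o$ in different parts has its cycle through $o$. If its gain is positive, then $(uo,h)$ or $(wo,h)$ is a swap with a larger gain. So it is never chosen.

An improving swap in the pattern gains at least $1$, while a swap in the segment gains at most $1/(2b)$. Hence segment swaps occur only in iterations that end with an MST on the pattern. There is at most one such iteration for each of the at most $2W$ non-root pattern nodes. All segment swaps together therefore gain at most $2W\cdot b/(2b)=W$.

A twig node enters the tree as a leaf. By (P2), at least $L-1$ swaps are needed before the pattern tree is an MST again. In the meantime, at least $(L-1)/b-1=2^{j+1}b$ segment nodes are presented, unless we stop. So the pattern does not run out before all segment nodes have arrived.

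The final tree costs at least $jW/2$, whereas $\mathrm{OPT}\le2M+W\le5W$. The ratio is thus at least $j/10$, after at most $LW$ iterations. Choose $j:=\lfloor\frac14\log\log\log n\rfloor$. Then $L=O((\log\log n)^{11/12})$, and Lemma 8 gives $LW\le n$ for large $n$. □
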